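# A VC Inequality for Random Projections, and the Limits of Linear Domain Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David, Blitzer, Crammer and Pereira proposed learning a linear representation by minimizing source error together with the $\mathcal A$-distance between domains. How small can a linear representation make that distance, and what does a small value reveal? We answer with a Vapnik–Chervonenkis inequality for Gaussian projections. If unit-length data have second moment matrix at most $I/n$, then tests from any fixed class of VC dimension $v$ distinguish the projected data from independent noise with advantage only $O(\sqrt{v/n})$. The test may see the original instance and may be chosen after the projection.

It follows that any two domains with densities on $\mathbb R^D$ can be brought within $\mathcal A$-distance $O(\sqrt{v/D})$ by a linear map of any prescribed rank $d$, followed by normalization. For linear discriminators and $d\ge C\sqrt D\log D$, we show that no learned projection improves on this by more than a constant factor in the worst case. For domains with densities, we also show that the NP-hard distance in the proposed objective can be replaced by an efficiently estimable statistic. The price is an additive $\varepsilon$ and a factor $O(\varepsilon^{-2})$ in dimension.

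## 1 Introduction

A practitioner moving a classifier to a new domain often runs a simple check. She trains a second classifier to tell the old data from the new, and if it fails, she concludes that her features are suitable for transfer. Ben-David et al. [2] gave this check a theoretical basis. They bounded target error by the sum of source error, an $\mathcal A$-distance between the represented domains, and an unobservable joint error $\lambda$. They then suggested minimizing the two observable terms over a family of representations, such as linear projections. Domain-adversarial training [15] grew out of that suggestion.

Their paper leaves two difficulties. First, the $\mathcal A$-distance is NP-hard to approximate for linear discriminators, so the proposed objective cannot even be evaluated. Second, in their tagging experiment a random projection lowered the estimated distance from 1.796 to 0.223. This is nearly the 0.211 achieved by a representation designed for adaptation. To interpret a small distance, we need to know how much invariance is available for free.

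Our main result says that a Gaussian projection of well-spread data acts like independent noise, uniformly over any class of bounded VC dimension. The rate is that of the classical VC inequality, with the sample size replaced by the inverse of the largest eigenvalue of the normalized data. An invertible change of coordinates makes this effective sample size $D$ for every distribution with a density on $\mathbb R^D$.

The closest earlier theorem is due to Klartag [17]. He used the same change of coordinates to obtain nearly radial $d$-dimensional marginals in a transportation metric, which requires $D$ exponential in $d$. Our bound has no dependence on $d$ except through the capacity of the discriminator.

Section 2 sets up the problem. Section 3 proves the inequality and applies it to all three terms of the adaptation bound. Section 4 uses it to compute the $\mathcal A$-distance. Section 5 proves the matching lower bound for learned projections of rank at least $C\sqrt D\log D$. Sections 6 and 7 discuss related work and conclude.

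## 2 Background and Problem Setup

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $c,C$ denote positive absolute constants that may change between occurrences. VC dimension bounds are at least 1.

We identify sets with their indicators. To avoid measurability questions, we assume that each class consists of pointwise limits of sequences from a countable subclass. Halfspaces and their symmetric differences have this property.

### 2.1 Domain Adaptation

The source and target domains are distributions $\mathcal D_S,\mathcal D_T$ on $\mathbb R^D$. Instances carry binary labels, possibly random, and $\epsilon_S,\epsilon_T$ denote classification errors. For a possibly randomized representation $\mathcal R$ and a class $\mathcal A$ of subsets of its range, put
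$$d_{\mathcal A}(\mathcal R)=2\sup_{E\in\mathcal A}\Big|\Pr_{\mathcal D_S}[\mathcal R(x)\in E]-\Pr_{\mathcal D_T}[\mathcal R(x)\in E]\Big|.$$
The bound of [2], in the corrected form of [3], states that every $h$ in a hypothesis class $\mathcal H$ satisfies
$$\epsilon_T(h\circ\mathcal R)\le\epsilon_S(h\circ\mathcal R)+\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal R)+\lambda(\mathcal R).\tag{1}$$
Here $\mathcal H\Delta\mathcal H$ is the class of symmetric differences, and $\lambda(\mathcal R)=\inf_{h\in\mathcal H}[\epsilon_S(h\circ\mathcal R)+\epsilon_T(h\circ\mathcal R)]$.

### 2.2 Spread Coordinates

Let $\bar{\mathcal D}=(\mathcal D_S+\mathcal D_T)/2$. A linear map $W$ on $\mathbb R^D$ is *$n$-spread* if $Wx\ne0$ almost surely and
$$\big\|\mathbb E_{\bar{\mathcal D}}\,\phi(x)\phi(x)^\top\big\|\le\frac1n,\qquad\text{where }\phi(x)=\frac{Wx}{|Wx|}.$$
This matrix has trace 1, so an $n$-spread map has rank at least $n$.

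Call the domains *nondegenerate* if $\bar{\mathcal D}(\{0\})=0$ and $\bar{\mathcal D}(V)<\dim(V)/D$ for every nonzero proper subspace $V$. This holds for densities. It also holds when $\bar{\mathcal D}$ is uniform on more than $D$ points in general position.

**Fact 1** (radial isotropic position [13, 14]). *For nondegenerate domains there is an invertible $D$-spread map.*

For nondegenerate finite samples, a $(D/2)$-spread map can be found in polynomial time [12].

## 3 Uniform Convergence Bounds for Random Projections

One random matrix projects every instance, so the projected instances are strongly dependent and the usual symmetrization argument does not apply. We will divide the instances into groups within which part of the randomness is independent. That part obeys the classical inequality. It also smooths the test, and the smoothing lets us control the dependent part.

### 3.1 Tools

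Let $\mathcal F$ be a binary class of VC dimension at most $v$, and let $p\ge1$. The next two facts are standard consequences of Dudley's entropy bound, the covering number bound for VC classes, and concentration [5, 22].

**Fact 2.** *For independent, not necessarily identically distributed, $\xi_1,\dots,\xi_m$,*
$$\Big\|\sup_{f\in\mathcal F}\Big|\sum_j\big(f(\xi_j)-\mathbb Ef(\xi_j)\big)\Big|\Big\|_p\le C\sqrt{(v+p)m}.$$

**Fact 3.** *Let $\nu$ be a probability measure. If a centered Gaussian process $(\zeta_f)_{f\in\mathcal F}$ satisfies $\operatorname{Var}\zeta_f\le\sigma^2$ and $\operatorname{Var}(\zeta_f-\zeta_{f'})\le\sigma^2\nu(f\ne f')$, then $\|\sup_f|\zeta_f|\|_p\le C\sigma\sqrt{v+p}$.*

**Fact 4** (Maurey–Pisier [21]). *Let $U,U'$ be independent copies of a centered Gaussian vector. For any finite family of smooth functions $\Phi_f$ with bounded gradients,*
$$\Big\|\max_f|\Phi_f(U)-\mathbb E\Phi_f(U)|\Big\|_p\le\frac\pi2\Big\|\max_f|\nabla\Phi_f(U)\cdot U'|\Big\|_p.$$

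**Fact 5** (Marcus–Spielman–Srivastava [19, Corollary 1.5]). *Let $\Gamma$ be a Gram matrix of unit vectors with $\|\Gamma\|\le B$. For every positive integer $\ell$, its indices can be partitioned into $\ell$ parts whose principal submatrices have norm at most $(1+\sqrt{B/\ell})^2$.*

To obtain this form from [19], divide the vectors by $\sqrt B$ and add short vectors until their outer products sum to the identity.

### 3.2 The Inequality

**Theorem 1.** *Let $x\sim\mu$ take values in any measurable space $\mathcal X$. Let $\phi:\mathcal X\to\mathbb R^D$ satisfy $|\phi(x)|=1$ and $\|\mathbb E\phi(x)\phi(x)^\top\|\le1/n$. Let $\mathcal F$ be a class of binary functions on $\mathcal X\times\mathbb R^d$ of VC dimension at most $v$. If $G$ is a $d\times D$ matrix of independent standard Gaussians, then with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\big|\mathbb E_xf(x,G\phi(x))-\mathbb E_{x,g}f(x,g)\big|\le C\sqrt{\frac{v+\log(1/\delta)}n},$$
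*where $g\sim\mathcal N(0,I_d)$ is independent of $x$.*

**Proof:** We bound the $L^p$ norm of the supremum by $C\sqrt{(v+p)/n}$. Markov's inequality with $p=\max\{1,\log(1/\delta)\}$ then gives the theorem. By monotone convergence we may assume that $\mathcal F$ is finite. For fixed points $x_j$ and a set $J$ of indices, put
$$Z_J=\max_f\Big|\sum_{j\in J}\big(f(x_j,G\phi(x_j))-\mathbb E_gf(x_j,g)\big)\Big|.$$

*Step 1: a well-conditioned group.* Suppose that $|J|=m$ and that the Gram matrix $\Gamma$ of $(\phi(x_j))_{j\in J}$ satisfies $I/3\preceq\Gamma\preceq2I$. The vectors $G\phi(x_j)$ have joint covariance $\Gamma\otimes I_d$. They therefore have the same joint law as
$$U_j+g_j/\sqrt3,$$
where the $g_j$ are independent standard Gaussian vectors and $U$ is an independent centered Gaussian vector with covariance $(\Gamma-I/3)\otimes I_d\preceq2I$. Define
$$\Phi_f(u)=\sum_{j\in J}\mathbb Ef(x_j,u_j+g_j/\sqrt3).$$
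Then $\mathbb E\Phi_f(U)=\sum_j\mathbb E_gf(x_j,g)$. Applying Fact 2 conditionally on $U$ gives
$$\|Z_J\|_p\le C\sqrt{(v+p)m}+\Big\|\max_f|\Phi_f(U)-\mathbb E\Phi_f(U)|\Big\|_p.$$

The function $\Phi_f$ is smooth, and differentiating the Gaussian density gives
$$\nabla_{u_j}\Phi_f(u)=\sqrt3\;\mathbb E\big[f(x_j,u_j+g_j/\sqrt3)\,g_j\big].$$
Let $\nu_u$ be the law of $(x_j,u_j+g_j/\sqrt3)$ for uniform $j\in J$. The coordinates of $g_j$ are orthonormal in $L^2$, so Bessel's inequality yields
$$|\nabla\Phi_f(u)|^2\le3m,\qquad|\nabla\Phi_f(u)-\nabla\Phi_{f'}(u)|^2\le3m\,\nu_u(f\ne f').$$
Given $U=u$, the process $\zeta_f=\nabla\Phi_f(u)\cdot U'$ thus satisfies Fact 3 with $\sigma^2=6m$ and $\nu=\nu_u$. The resulting bound does not depend on $u$. Fact 4 now gives
$$\|Z_J\|_p\le C\sqrt{(v+p)|J|}.\tag{2}$$

*Step 2: any finite list.* Let the Gram matrix of $\phi(x_1),\dots,\phi(x_N)$ have norm $B$, so that $B\ge1$. We partition twice, as in the derivation of the Feichtinger conjecture from Fact 5 (see [6]).

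Taking $\ell=\lceil100B\rceil$ produces parts whose Gram matrices satisfy $\Gamma\preceq1.21I$. For each part, the matrix $\Gamma'=(1.21I-\Gamma)/0.21$ is positive semidefinite, has unit diagonal, and has norm less than 6. Fact 5 splits the part into six pieces on which $\Gamma'\preceq4I$, that is, $\Gamma\succeq0.37I$.

We now have at most $606B$ groups, each covered by Step 1. By (2), the triangle inequality and Cauchy–Schwarz,
$$\frac1N\|Z_{\{1,\dots,N\}}\|_p\le\frac{C\sqrt{v+p}}N\sum_J\sqrt{|J|}\le C\sqrt{\frac{(v+p)B}N}.\tag{3}$$

*Step 3: any distribution.* Draw $x_1,\dots,x_N$ independently from $\mu$, independently of $G$. By Fact 2 conditionally on $G$, replacing $\mathbb E_xf(x,G\phi(x))$ by its sample average costs at most $C\sqrt{(v+p)/N}$ in $L^p$, uniformly in $f$. The same holds for $\mathbb E_x\mathbb E_gf(x,g)$, by Fact 2 for independent pairs $(x_j,g_j)$ and Jensen's inequality.

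Finally, $B/N=\|N^{-1}\sum_j\phi(x_j)\phi(x_j)^\top\|$ is at most 1 and converges almost surely to a limit at most $1/n$. Apply (3) conditionally on the sample and let $N\to\infty$. ∎

If $\phi(x)$ is uniform on $n$ orthonormal vectors, their projections form an i.i.d. sample of size $n$. Theorem 1 therefore contains the classical VC inequality at its optimal rate.

### 3.3 The Terms of the Adaptation Bound

A useful representation must retain something about the task. Let $r(x)$ be any measurable features that we wish to keep, such as a classifier's score or prediction. Fix $r$ and $W$ before drawing a standard Gaussian matrix $G$ with $d$ rows. We compare
$$\mathcal R_G(x)=\big(r(x),\,GWx\big)\qquad\text{and}\qquad\mathcal R_0(x)=\big(r(x),\,|Wx|\,g\big).$$
In $\mathcal R_0$, the noise $g\sim\mathcal N(0,I_d)$ is drawn afresh for each instance.

**Theorem 2.** *Let $W$ be $n$-spread. Let $\mathcal A$ and $\mathcal H$ be fixed classes of VC dimension at most $v$, and put $\eta=C\sqrt{(v+\log(1/\delta))/n}$. With probability at least $1-\delta$,*
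$$|d_{\mathcal A}(\mathcal R_G)-d_{\mathcal A}(\mathcal R_0)|\le\eta,$$
*and for every $h\in\mathcal H$ the errors of $h\circ\mathcal R_G$ and $h\circ\mathcal R_0$ differ by at most $\eta$ in each domain. In particular, $|\lambda(\mathcal R_G)-\lambda(\mathcal R_0)|\le2\eta$.*

**Proof:** In either domain, $\phi(x)=Wx/|Wx|$ has second moment matrix at most $2I/n$. Apply Theorem 1 in each domain to the tests
$$(x,y)\mapsto\mathbf 1[(r(x),|Wx|y)\in E],\qquad E\in\mathcal A.$$
Apply it again, with the label $b$ included in the instance, to the tests
$$((x,b),y)\mapsto\mathbf 1[h(r(x),|Wx|y)\ne b],\qquad h\in\mathcal H.$$
Both classes have VC dimension at most $v$. Take a union bound over the four applications. ∎

The only trace of the instance in the noise block is its length. Normalization removes that too.

**Corollary 1.** *Let the domains be nondegenerate. Fix $r$, a rank $1\le d\le D$, and a class $\mathcal A$ of VC dimension at most $v$. There is a linear map $P:\mathbb R^D\to\mathbb R^d$ of rank $d$ such that $\mathcal R(x)=(r(x),Px/|Px|)$ satisfies*
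$$d_{\mathcal A}(\mathcal R)\le d_{L_1}(r)+C\sqrt{v/D},$$
*where $d_{L_1}(r)$ is the $L_1$ distance between the source and target laws of $r(x)$.*

**Proof:** Take $W$ from Fact 1 and $P=GW$. For almost every $G$, the map $P$ has rank $d$ and $Px\ne0$ almost surely. Apply Theorem 2 with $\delta=1/2$ to the preimages of sets in $\mathcal A$ under normalization of the second block. For $\mathcal R_0$ the normalized block is $g/|g|$. It is independent of $x$, so the distance for $\mathcal R_0$ is at most $d_{L_1}(r)$. ∎

Let $r$ be any classifier that predicts each label equally often in the two domains, whatever its target accuracy. The corollary places it in a representation with $\Omega(\varepsilon^2D)$ dimensions and distance at most $\varepsilon$ against linear discriminators. If $v\ll D$, we may even take $d=D$, and then the representation loses no information about unit-length instances. In these ranges, requiring width or reconstructibility does not exclude a bad classifier.

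## 4 Computing the $\mathcal A$-distance for Linear Classifiers

Write $d_1$ for the distance defined by affine halfspaces, including the two constant ones. Write $d_2$ for the distance defined by symmetric differences of two halfspaces. A domain classifier measures $d_1$, while (1) needs $d_2$.

For a prescribed representation, approximating the best linear discriminator is NP-hard [4]. The situation changes when we may choose the representation. Let $r(x)\in\mathbb R^k$ with $k\ge1$. For $i\in\{1,2\}$, define
$$\Psi_i(r,W)=d_i\Big(x\mapsto\big(r(x),|Wx|\,g^{(i)}\big)\Big),\qquad g^{(i)}\sim\mathcal N(0,I_i).$$
This is a distance between distributions in only $k+i$ dimensions.

**Theorem 3.** *Let $W$ be $n$-spread, $d\ge2$ and $i\in\{1,2\}$.*

1. *$\Psi_i(r,W)\le d_i\big(x\mapsto(r(x),Wx)\big)$.*
2. *With probability at least $1-\delta$, $\;|d_i(\mathcal R_G)-\Psi_i(r,W)|\le C\sqrt{(d+k+\log(1/\delta))/n}$.*
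3. *$\Psi_i(r,W)$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, from $m=O((k+\log(1/\delta))/\varepsilon^2)$ instances per domain. This takes $m^{O(k)}$ arithmetic operations after evaluating $r$ and $W$.*

**Proof:** Let $G'$ be a standard Gaussian matrix with $i$ rows. For each $x$, the vector $G'Wx$ has the law of $|Wx|g^{(i)}$. The signed advantage of a test in the definition of $\Psi_i$ is therefore the average over $G'$ of its signed advantage on $(r(x),G'Wx)$. For fixed $G'$, this is a test of the same type on $(r(x),Wx)$. That proves the first claim.

A test built from $i$ halfspaces depends on $g$ through at most $i$ linear forms. Rotation invariance gives $d_i(\mathcal R_0)=\Psi_i(r,W)$. The tests have VC dimension $O(d+k)$, so Theorem 2 proves the second claim.

For the third, sample the two distributions in $\mathbb R^{k+i}$. Enumerate the $m^{O(k)}$ halfspace dichotomies of the sample, or their pairs, and return the empirical distance. Fact 2 gives the accuracy. ∎

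For example, take nondegenerate samples in $\mathbb R^D$ and a linear classifier trained on them. Fix $\varepsilon$ and $\delta$, and let $D$ be large. In randomized polynomial time we obtain a linear representation of dimension $\Omega(\varepsilon^2D)$ that retains the classifier exactly. With probability at least $1-\delta$, its distance is known to within $\varepsilon$ and exceeds the original distance by at most $\varepsilon$. No surrogate loss is involved.

The same theorem removes the high-dimensional adversary from the objective proposed in [2]. Let $h_{w,b}(x)=\mathbf 1[w\cdot x+b>0]$ with $w\ne0$, and define
$$\mathrm{OPT}_d=\inf\big\{\epsilon_S(h_{w,b})+d_i(P):\ P\in\mathbb R^{d\times D}\text{ has rank }d,\ w\text{ is in its row space}\big\},$$
$$\mathrm{OPT}^*_n=\inf\big\{\epsilon_S(h_{w,b})+\Psi_i(w\cdot x,W):\ W\text{ is }n\text{-spread}\big\}.$$

**Corollary 2.** *If the domains have densities and $3\le d\le n\le D$, then*
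$$\mathrm{OPT}^*_d\le\mathrm{OPT}_d\le\mathrm{OPT}^*_n+C\sqrt{d/n}.$$

**Proof:** Given $P$ and $w$, apply Fact 1 to the laws of $Px$ to obtain a $d$-spread map $W=W'P$. The pair $(w\cdot x,Wx)$ is a linear function of $Px$, so the first claim of Theorem 3 gives the left inequality.

Given $w$ and an $n$-spread $W$, let $G$ have $d-1$ rows. Since $W$ has rank at least $d$, the map $x\mapsto(w\cdot x,GWx)$ has rank $d$ almost surely. The second claim gives the right inequality. ∎

The new objective can be estimated efficiently. Minimizing it still includes the problem of minimizing source error.

## 5 Learned Projections

The projections above never use domain labels. A learned projection has $dD$ parameters with which to cancel differences between the domains, and one might expect it to do much better. We show that in the worst case it cannot, once $d\ge C\sqrt D\log D$.

We first construct a discriminator for a typical Gaussian point set whose advantage survives perturbation. We then choose domains for which every rank-$d$ projection is such a perturbation. The discriminator modifies a Gaussian weight vector using polynomial features of the data, an idea taken from the memorization construction of Bubeck et al. [7].

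### 5.1 Typical Point Sets

For $a_1,\dots,a_N\in\mathbb R^d$, put $\hat a_j=a_j/|a_j|$ and
$$M_y=\sum_j(a_j\cdot y)\,a_ja_j^\top,\qquad\Lambda(y)=y^\top M_yy=\sum_j(a_j\cdot y)^3.$$

**Lemma 1.** *There is an absolute constant $K\ge1$ with the following property. Let $d$ be sufficiently large, $d\le N$ and $N\log^2N\le d^2$. If the $a_j$ are independent $\mathcal N(0,I_d/d)$ vectors, then with probability at least $1/2$:*

1. *all $|a_j|\ge1/2$, and $N^{-1}\sum_j\Lambda(\hat a_j)\ge1/2$;*
2. *$\|M_y\|\le K$ for every unit vector $y$;*
3. *$\|M_y\|_F\le K\sqrt{N/d}$ for every unit vector $y$.*

**Proof:** With probability tending to 1, all $|a_j|$ lie in $[1/2,2]$. Also,
$$\Lambda(\hat a_j)=|a_j|^3+\sum_{l\ne j}(a_l\cdot\hat a_j)^3,$$
and the sum has mean zero and variance at most $15N/d^3$. Hence $\mathbb E|\Lambda(\hat a_j)-1|\to0$, and the first claim holds with probability tending to 1.

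For the second claim, polarization shows that it suffices to bound $|\Lambda|$ on the unit sphere. A matrix formed from $s$ given rows $a_j$ has norm at most $1+\sqrt{s/d}+t$, except with probability $e^{-dt^2/2}$. Take $s=\lceil d/\log N\rceil$ and $t=3$. There are at most $e^{2d}$ choices of rows, so with probability tending to 1 all these matrices have norm at most 5.

On that event, put $\tau=5/\sqrt s$. For any unit $y$, fewer than $s$ indices have $|a_j\cdot y|>\tau$, and their absolute cubes sum to at most 125. Let $\chi(t)$ be the cube of $t$ after clipping $t$ to $[-\tau,\tau]$. Then
$$\Big|\Lambda(y)-\sum_j\chi(a_j\cdot y)\Big|\le125.$$
The function $\chi$ is odd and $3\tau^2$-Lipschitz, and the $a_j$ are symmetric. The Rademacher contraction inequality [5] therefore gives
$$\mathbb E\sup_{|y|=1}\Big|\sum_j\chi(a_j\cdot y)\Big|\le6\tau^2\,\mathbb E\Big|\sum_ja_j\Big|\le\frac{150\sqrt N\log N}d\le150.$$

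For the third claim, write
$$\|M_y\|_F^2=y^\top\Big(\sum_{j,l}(a_j\cdot a_l)^2a_ja_l^\top\Big)y.$$
With probability tending to 1, the terms with $j=l$ form a matrix of norm at most $16\|\sum_ja_ja_j^\top\|\le CN/d$. Let $O$ be the sum of the remaining terms. In the expansion of $\mathbb E\|O\|_F^2$, sign symmetry cancels all products of terms with different unordered index pairs. Thus
$$\mathbb E\|O\|_F^2\le2N^2\,\mathbb E\big[(a_1\cdot a_2)^4|a_1|^2|a_2|^2\big]\le CN^2/d^2.$$
Apply Markov's inequality to the two expectation bounds, with failure probability $1/8$ each. ∎

### 5.2 A Randomized Discriminator

The next estimate uses Gaussian integration by parts and Stein's equation, as in Nourdin and Peccati [20].

**Lemma 2.** *There is an absolute constant $c_0>0$ such that for every $K\ge1$ and $\eta>0$, some $\beta>0$ has the following property. Let $q\ge1$ and $\kappa=\beta/\sqrt q$. If $y$ is a unit vector and $M$ is symmetric, with $\|M\|\le K$ and $\|M\|_F\le K\sqrt q$, then a standard Gaussian vector $g$ satisfies*
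$$\Big|\mathbb E\operatorname{sign}\big(g\cdot y-\kappa(g^\top Mg-\operatorname{tr}M)\big)-c_0\kappa\,y^\top My\Big|\le\eta\kappa.$$

**Proof:** Let $F$ be the argument of the sign. It is a nonconstant polynomial, so $F\ne0$ almost surely. With $V=y-\kappa Mg$, we have $F=g\cdot V-\operatorname{div}V$. Put
$$H=V\cdot\nabla F=1-3\kappa\,y^\top Mg+2\kappa^2|Mg|^2,\qquad\sigma^2=\mathbb EH=1+2\kappa^2\|M\|_F^2.$$

Let $f(s)=-e^{s^2/2}\int_{|s|}^\infty e^{-t^2/2}\,dt$. For $s\ne0$, its derivative is $\psi(s)=sf(s)+\operatorname{sign}(s)$. By Mills' inequality, $|\psi|\le1$ and $\psi(s)$ has the sign of $s$. Integration by parts gives
$$\mathbb E[(F/\sigma)f(F/\sigma)]=\sigma^{-2}\,\mathbb E[\psi(F/\sigma)H].$$
Consequently,
$$\mathbb E\operatorname{sign}F=\sigma^{-2}\,\mathbb E\Big[\psi(F/\sigma)\Big(3\kappa\,y^\top Mg-2\kappa^2\big(|Mg|^2-\|M\|_F^2\big)\Big)\Big].$$
Since $\operatorname{Var}|Mg|^2=2\operatorname{tr}M^4\le2K^4q$, the second term contributes at most $3K^2\beta\kappa$ in absolute value.

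We have $\|F-g\cdot y\|_2^2=\sigma^2-1\le2K^2\beta^2$. The function $\psi$ is bounded and continuous away from zero, and $g\cdot y$ is standard normal. Hence $\|\psi(F/\sigma)-\psi(g\cdot y)\|_2\to0$ as $\beta\to0$, uniformly in $q,y,M$ and the dimension. Since $\|y^\top Mg\|_2\le K$, the first term equals
$$\kappa\big(3\,\mathbb E[\psi(g\cdot y)\,y^\top Mg]+o(1)\big).$$
Conditioning on $g\cdot y$ turns this into $\kappa(c_0\,y^\top My+o(1))$, where $c_0=3\,\mathbb E[Z\psi(Z)]>0$ for standard normal $Z$. Choose $\beta$ small enough. ∎

### 5.3 Results

Let $d_{\rm hom}$ be the distance defined by halfspaces through the origin. It is at most $d_1$, and normalizing the features does not change it. Define
$$\Delta(D,d)=\sup_{\mathcal D_S,\mathcal D_T}\ \inf_{\operatorname{rank}P=d}d_{\rm hom}(P),$$
where the supremum is over domains with densities on $\mathbb R^D$, and $D\ge2$.

**Theorem 4.** *For $1\le d\le D$, we have $\Delta(D,d)\le C\sqrt{d/D}$. For $C\sqrt D\log D\le d\le D$, we also have $\Delta(D,d)\ge c\sqrt{d/D}$.*

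**Proof:** The upper bound is Corollary 1 with constant $r$.

For the lower bound, take $K$ from Lemma 1 and set
$$\theta=\frac1{240K},\qquad N=\big\lceil4\theta^{-2}\log(3/\theta)\big\rceil D.$$
For large enough $C$, the hypotheses of Lemma 1 hold. Let $\mathcal G$ be the set of $N\times d$ matrices whose rows satisfy its conclusions.

*The domains.* Let $X$ be an $N\times D$ matrix of independent $\mathcal N(0,1/d)$ entries. If $Q\in\mathbb R^{D\times d}$ has orthonormal columns, then $XQ\in\mathcal G$ with probability at least $1/2$. Gaussian isoperimetry gives
$$\Pr\big[\operatorname{dist}_F(XQ,\mathcal G)\ge\theta\sqrt N\big]\le e^{-\theta^2Nd/2}.$$
The matrices $Q$ have a $\theta$-net in operator norm of size at most $(3/\theta)^{dD}$. By our choice of $N$, with high probability the distance is below $\theta\sqrt N$ throughout the net.

Also with high probability, $\|X\|\le3\sqrt{N/d}$. In that case, moving $Q$ by $\theta$ in operator norm moves $XQ$ by at most $3\theta\sqrt N$ in Frobenius norm. We can therefore fix $X$, with rows $x_j$, such that every $Q$ admits $(a_j)\in\mathcal G$ with
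$$\frac1N\sum_j|Q^\top x_j-a_j|^2\le16\theta^2.\tag{4}$$
To sample $\mathcal D_S$, choose $j$ uniformly and then choose $x$ uniformly in the ball of radius $\theta$ about $x_j$. Let $\mathcal D_T$ be the law of $-x$.

*The discriminator.* Given $P$ of rank $d$, let the columns of $Q$ be an orthonormal basis of its row space. Then $d_{\rm hom}(P)=d_{\rm hom}(Q^\top)$. Take $(a_j)$ from (4). For a source draw $(j,x)$, put $y=Q^\top x/|Q^\top x|$. Since $|a_j|\ge1/2$,
$$\mathbb E|y-\hat a_j|\le4\,\mathbb E|Q^\top x-a_j|\le20\theta.$$
The gradient of $\Lambda$ is $3M_yy$, so $\Lambda$ is $3K$-Lipschitz on the unit ball. Hence
$$\mathbb E\Lambda(y)\ge\tfrac12-60K\theta=\tfrac14.$$

Apply Lemma 2 with $q=N/d$ and $\eta=c_0/8$, and define the random weight vector
$$u=g-\kappa\sum_l\big((g\cdot a_l)^2-|a_l|^2\big)a_l.$$
It satisfies $u\cdot y=g\cdot y-\kappa(g^\top M_yg-\operatorname{tr}M_y)$. Therefore
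$$\mathbb E_g\mathbb E_{\mathcal D_S}\operatorname{sign}(u\cdot Q^\top x)\ge c_0\kappa/8,$$
and some fixed $u$ achieves at least this value. Because the target is the reflection of the source,
$$\Pr_{\mathcal D_S}[u\cdot Q^\top x>0]-\Pr_{\mathcal D_T}[u\cdot Q^\top x>0]=\mathbb E_{\mathcal D_S}\operatorname{sign}(u\cdot Q^\top x).$$
Thus $d_{\rm hom}(P)\ge c_0\kappa/4\ge c\sqrt{d/D}$. ∎

For each sufficiently small fixed $\varepsilon$ and all large $D$, the largest rank at which $d_{\rm hom}\le\varepsilon$ can always be achieved is therefore $\Theta(\varepsilon^2D)$.

In the example above, $|Wx|$ has the same law in both domains for every $W$. With constant $r$, the noise representation has distance zero. So in this range of $d$, the error term of Theorem 2 cannot be improved even by optimizing over $G$.

## 6 Discussion and Future Work

The tendency of random projections to resemble Gaussian scale mixtures has a long history, including Diaconis and Freedman [11]. Dasgupta, Hsu and Verma [10] gave a quantitative version for balls in terms of covariance eigenvalues. The use of radial isotropic position before projecting is Klartag's [17]. Theorem 1 adds the optimal rate for every VC class, independently of the output dimension and with the original instance visible to the test. Dagan et al. [9] study learning from dependent samples under Dobrushin-type conditions. Our variables are Gaussian, but they may determine one another exactly.

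For homogeneous halfspaces with no retained features, the problem is a linear version of the depth problem for flats studied in [8, 18]. The least error of a domain classifier is the Tukey depth of $\ker P$ in the mixture of the source and the reflected target. In the affine problem, Bukh, Matoušek and Nivasch [8] achieve imbalance $O(1/D)$ for planar projections. Some restriction on $d$ in Theorem 4 is therefore to be expected. We have not determined $\Delta(D,d)$ below $C\sqrt D\log D$.

Zhao et al. [23] and Johansson et al. [16] showed that invariant representations can transfer badly. Corollary 1 quantifies how cheaply invariance can be obtained for every nondegenerate pair of domains. Belrose et al. [1] showed that equalizing means defeats linear discriminators under convex losses. Theorem 4 shows that under classification error, erasing even a large constant fraction of the dimensions may leave a constant advantage.

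Our results do not certify small target error. The term $\lambda$ in (1) remains unobservable, and projection can increase it. Theorem 2 shows that it becomes approximately the $\lambda$ of the retained features with noise attached. The upper bounds are also informative only when the discriminator's VC dimension is smaller than the spread $n$.

## 7 Conclusions

We proved that a Gaussian projection of $n$-spread data obeys the VC inequality of an independent sample of size $n$. This determines all three terms of the adaptation bound for such projections, to within $O(\sqrt{v/n})$. With a bounded number of retained features, it also makes the linear $\mathcal A$-distance efficiently estimable to that accuracy. For homogeneous linear discriminators, domains with densities, and $d\ge C\sqrt D\log D$, the best distance that rank-$d$ projections can guarantee is $\Theta(\sqrt{d/D})$. A preconditioned random projection attains it without knowing which instances came from which domain.
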